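# Three Sources Can Hide a Causal Effect from All Low-Order Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-MixBND is a mixture of $k$ Bayesian network distributions on one directed acyclic graph (DAG). It models a causal system in which a hidden $k$-valued confounder acts on all $n$ observables. Existing identification algorithms inspect only a few observables at a time. We ask whether this is always enough: is a $k$-MixBND determined by its marginals of some order independent of $n$? For graphs of in-degree $d$, the answer is yes exactly when $k\le 2$ or $d\le 1$, and the order needed is then exactly $(2k-1)(d+1)$. With three sources and maximum degree three, two mixtures can share all marginals of order $n^{\Omega(1)}$ while their joint distributions identify causal effects of opposite sign. With five sources, two mixtures can share all marginals of order $(\log n)^{\Omega(1)}$ and be at total variation distance close to $1$. The constructions combine polynomial sign representation with private circuits.

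## 1 Introduction

Data pooled from several populations are confounded by the population label. When the label takes few values, one can hope to recover it statistically and then adjust for it. Gordon, Mazaheri, Rabani and Schulman (2023) carried this out for Bayesian networks of maximum degree $\Delta$. Their algorithm conditions on Markov boundaries to obtain mixtures of product distributions, solves those mixtures, and assembles the answers.

That algorithm is *local*. Each of its runs consults the distribution of $O(k\Delta^2)$ variables, however large the network is. Its guarantee needs the resulting product mixtures to be non-degenerate. When they are degenerate, one might expect that nothing more can be learned from the data. For product mixtures this is true: marginals of order $2k-1$ determine the joint distribution, whether or not the sources are identifiable. Likewise, a single Bayesian network is determined by its marginals of order $d+1$.

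This paper determines when mixtures of Bayesian networks have the same property. It holds for two sources on any graph, and for any number of sources at in-degree one. It fails in every other case.

### 1.1 Problem Statement

Let $\mathcal G$ be a DAG on $n$ variables. A Bayesian network distribution (BND) on $\mathcal G$ is a product of conditional probability tables. A $k$-MixBND is a mixture
$$P(x)=\sum_{u=1}^k\pi_u\prod_{i=1}^nP_u(x_i\mid x_{\mathrm{Pa}(i)}).$$
The BNDs $P_u$ are the *sources*, and their label $U$ is the confounder. An intervention replaces the table of its target in every source. The case of the empty graph is called $k$-MixProd.

A *marginal of order $m$* is the distribution of at most $m$ observables. Let $\mu(k,d,n)$ be the least $m$ with the following property: on every $n$-vertex DAG of in-degree at most $d$, two $k$-MixBNDs with the same marginals of order $m$ have the same joint distribution. We ask when $\mu(k,d,n)$ is bounded in $n$.

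**Assumptions.**

1. *The observables are binary.*
2. *There are at most $k$ sources.*
3. *The graph is known and common to all sources.*

We assume no separation between sources. Tables may contain zeros, except in Theorem 4.

### 1.2 Summary of contributions

**Theorem 1.**

(a) If $k\le2$ or $d\le1$, then $\mu(k,d,n)=(2k-1)(d+1)$ for all $n\ge(2k-1)(d+1)$.

(b) If $k\ge3$ and $d\ge2$, then $\mu(k,d,n)\ge n^c$ for all large $n$, where $c>0$ is an absolute constant.

Part (b) follows from the next theorem by adding isolated vertices. The information missing from the marginals can be the causal effect itself.

**Theorem 2.** For every $m$ and $\varepsilon\in(0,\frac12)$ there are a DAG of maximum degree $3$ on $\mathrm{poly}(m)$ vertices, an edge $X\to Y$, and two $3$-MixBNDs $P,P'$ on this DAG such that:

1. $P$ and $P'$ have the same marginals of order $m$.
2. The probability of $Y=1$ under $\mathrm{do}(X=0)$ is $\frac12$ in both. Under $\mathrm{do}(X=1)$ it is $\varepsilon$ in $P$ and $1-\varepsilon$ in $P'$.
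3. Each joint distribution identifies its value of $P(Y=1\mid \mathrm{do}(X=1))$ among all $3$-MixBNDs on the DAG.

In Theorem 2 the event $X=1$ is very rare, so the two joint distributions are close. Two more sources remove this weakness.

**Theorem 3.** Fix $\varepsilon>0$. For every $m$ there are two $5$-MixBNDs, on a DAG of maximum degree $3$ with $2^{\mathrm{poly}(m)}$ vertices, that have the same marginals of order $m$ and total variation distance at least $1-\varepsilon$.

Thus exact knowledge of all marginals of bounded order does not determine a mixture even approximately. Both constructions use deterministic tables. At bounded degree, zeros in the tables are unavoidable.

**Theorem 4.** Suppose every Markov boundary of $\mathcal G$ has at most $\gamma$ vertices. Two $k$-MixBNDs on $\mathcal G$ with positive tables and the same marginals of order $(2k-1)(\gamma+1)^3$ have the same joint distribution.

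The change between two and three sources comes from signs. The sign of a combination of two BNDs is the sign of a log-likelihood ratio, which is a sum of local terms. The sign of a combination of three is governed by the transcendental curve $e^{s}+e^{t}=1$, and no polynomial of bounded degree follows it. We can therefore reweight three product distributions so that their low-order marginals cancel.

Two obstacles remain. The network must compute the reweighting, and all its intermediate values are observed. We make those values uninformative by computing on secret shares. The cancellation must also be exact, although the weights involve exponentially many denominators. We round the weights and correct the error with a fixed linear filter.

**Organization.** Section 1.3 discusses earlier work and Section 1.4 fixes notation. Section 2 proves Theorem 1(a). Section 3 turns a reweighting into a pair of mixtures. Sections 4 and 5 prove Theorems 2 and 3. Appendices A–C prove the technical lemmas, and Appendix D proves Theorem 4.

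### 1.3 Background

For $k$-MixProd, marginals of order $O(k)$ suffice without separation (Chen and Moitra, 2019). The value $2k-1$ follows from rank arguments of the kind given there and by Gordon and Schulman (2022). Under separation, $2k-1$ variables also identify the parameters (Tahmasebi et al., 2018). For $k=1$, Daskalakis and Pan (2017) bound the distance between two BNDs by the distances between their marginals of order $d+1$. These are the cases $d=0$ and $k=1$ of Theorem 1(a).

For mixtures on non-empty graphs, the local methods we know assume separation, rank conditions or genericity. This includes Anandkumar et al. (2012), Gordon et al. (2023), and the structure learning algorithm of Mazaheri et al. (2023). Our examples violate those assumptions, so they do not contradict these results. They show that no method based on marginals of bounded order can cover all identifiable instances. We know of no earlier lower bound on the order that grows with $n$ for fixed $k$ and $d$.

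**Other related work.** Minsky and Papert (1969) showed that an intersection of two halfspaces has no sign-representing polynomial of bounded degree. Sherstov (2013) proved a linear lower bound. Our encoding of a large integer by residues and a unary carry is adapted from his construction. Sign representation alone does not give our theorems, because its dual witnesses need not be differences of small mixtures.

The private evaluation in Section 3 is a variant of the protocols of Goldreich, Micali and Wigderson (1987) and Ishai, Sahai and Wagner (2003). We include a proof of the form we need. Bogdanov et al. (2016) connect matching marginals with polynomial approximation and secret sharing. Hidden Markov models can conceal parities (Mossel and Roch, 2005), but they have a hidden variable at every step. Here the only hidden variable is $U$.

### 1.4 Notation

Vertices are numbered in topological order, and $\mathrm{Fam}(i)=\{i\}\cup\mathrm{Pa}(i)$ is the *family* of $i$. Marginals of a real function on $\{0,1\}^n$ are defined by summation, as for distributions. We write $|x|$ for the number of ones in $x$.

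**Definition 5.** A function $f$ is **$m$-null** if $\sum_xf(x)q(x)=0$ for every $q$ that depends on at most $m$ coordinates.

Two mixtures have the same marginals of order $m$ exactly when their difference is $m$-null.

## 2 Detecting a difference locally

The difference of two $k$-MixBNDs has the form $f=\sum_{u=1}^rc_uP_u$ with $r=2k$ and $\sum_uc_u=0$. Write $f_j$ for its marginal on the first $j$ vertices. Both upper bounds in this section start from the first $j$ with $f_j\ne0$.

### 2.1 The lower bound

Take $2k-1$ disjoint blocks, each consisting of $d$ fair coins and a common child. For $i=0,\dots,2k-1$, let $P_i$ give each block, independently, the law $2^{-(d+1)}(1+\theta_i\chi)$. Here $\theta_i=i/(2k)$ and $\chi\in\{\pm1\}$ is the parity of the block. Form one mixture from the even $i$ and another from the odd $i$, with weights proportional to $\binom{2k-1}{i}$.

The sum $\sum_i(-1)^i\binom{2k-1}{i}\theta_i^{\,l}$ vanishes for $l<2k-1$ and does not vanish for $l=2k-1$. So the difference of the mixtures is a nonzero multiple of the parity of all $(2k-1)(d+1)$ variables. This proves the lower bound in Theorem 1(a).

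For $k=1$ the upper bound is immediate, since family marginals determine a BND.

### 2.2 In-degree at most one

**Lemma 6.** If $d\le1$, a nonzero combination of $r$ BNDs has a nonzero marginal of order $(r-1)(d+1)$.

*Proof.* We use induction on $r$. If $\sum_uc_u\neq0$, the empty marginal is nonzero. This covers $r=1$.

Otherwise let $j$ be the first index with $f_j\ne0$. Fix an assignment to $\mathrm{Fam}(j)$ on which $f_j$ is not identically zero, and let $a_u$ be the corresponding table entries of $j$. Since $f_{j-1}=0$, on this slice
$$f_j(x)=\sum_{u<r}c_u(a_u-a_r)P_u(x_{<j}).$$
With $x_{\mathrm{Pa}(j)}$ fixed, each $P_u(x_{<j})$ factors over the forest on the remaining vertices. After rooting each tree, it is therefore a multiple of a BND of in-degree at most $d$. Apply the induction hypothesis and add $\mathrm{Fam}(j)$ to the resulting set. ∎

### 2.3 Two sources

**Observation 7.** For BNDs $P_1,P_2$ and reals $c_1,c_2$, some sum of functions of single families has the same sign as $c_1P_1+c_2P_2$ wherever the latter is nonzero.

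If $c_1c_2\ge0$, a constant will do. Otherwise, replace each zero table entry by a positive number small enough to preserve all nonzero signs, and take $\pm\log(|c_1|P_1/|c_2|P_2)$.

**Lemma 8.** A nonzero combination $f$ of four BNDs with $\sum_uc_u=0$ has a nonzero marginal on a union of at most three families.

*Proof.* Let $j$ be the first index with $f_j\neq0$. Fix an assignment to $\mathrm{Fam}(j)$ on which $f_j$ is not identically zero, and let $b_u$ be the corresponding table entries of $j$. Call $i<j$ *active* at $x$ if the four numbers $P_u(x_i\mid x_{\mathrm{Pa}(i)})$ are not all equal. This depends only on $x_{\mathrm{Fam}(i)}$.

Consider $x$ in the slice with $f_j(x)\ne0$. If no vertex is active, $f_j(x)$ has the sign of the constant $\ell_0=\sum_uc_ub_u$.

Otherwise let $i$ be the last active vertex. Let $a_u$ be its table entries at $x$, and put $w_u=c_uP_u(x_{<i})$. The vertices between $i$ and $j$ contribute a common positive factor, so $f_j(x)$ has the sign of $\sum_uw_ua_ub_u$. Since $f_{i-1}=f_i=0$, we have $\sum_uw_u=\sum_uw_ua_u=0$. Hence, for any $\alpha,\beta$,
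$$\sum_uw_ua_ub_u=\sum_uw_u(a_ub_u-\alpha a_u-\beta).$$
Two of the $a_u$ differ, so we can choose $\alpha,\beta$ to cancel those two terms. What remains is a combination of two BNDs on $x_{<i}$, with coefficients depending only on $x_{\mathrm{Fam}(i)}$.

Apply Observation 7 to each active assignment of $\mathrm{Fam}(i)$, and use zero on the inactive ones. This gives a function $\ell_i$ that is a sum of functions of two families. It vanishes when $i$ is inactive. It has the sign of $f_j(x)$ when $i$ is the last active vertex and $f_j(x)\ne0$.

Let $q$ be the indicator of the slice multiplied by $\ell_0+\sum_{i<j}K^i\ell_i$. For large $K$, the function $q$ has the sign of $f_j$ at every point of the slice where $f_j\neq0$. So $\sum_xq(x)f_j(x)>0$, and $q$ is a sum of functions of at most three families. ∎

Lemmas 6 and 8 complete the proof of Theorem 1(a).

## 3 Hiding a computation

A randomized circuit is a Bayesian network. We need a version in which a few intermediate values reveal only a few inputs and outputs.

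**Lemma 9 (Private evaluation).** Consider a Boolean circuit of size $S$ with inputs $z\in\{0,1\}^N$, additional fair random bits, and outputs $o$. For every $m$, one can attach to $z$ a network of $\mathrm{poly}(S,N,m)$ vertices with these properties:

1. Each new vertex is a fair coin, a constant, or a function of at most two parents.
2. The network contains $o$, with the correct law given $z$.
3. Given $(z,o)$, the law of any $m$ vertices depends on at most $2m$ coordinates of $(z,o)$.

The proof is in Appendix A.

**Lemma 10 (Reduction).** Let $R_1,\dots,R_k$ be BNDs on $z\in\{0,1\}^N$ with a common graph of in-degree at most $2$. Let $F=\sum_ub_uR_u$ with all $b_u\ne0$, and let $\pi$ be a probability vector with $\pi_u\ge|b_u|$. Suppose a randomized circuit of size $S$ accepts $z$ with probability $w(z)$, and $wF$ is $2m$-null.

Then there are two $k$-MixBNDs with weights $\pi$, on a DAG of maximum degree $3$ and size $\mathrm{poly}(S,N,m)$, with the same marginals of order $m$. Their total variation distance is $\sum_zw(z)|F(z)|$. For an edge $X\to Y$, their values of $P(Y=1\mid\mathrm{do}(X=1))$ are $\sum_{b_u>0}\pi_u$ and $\sum_{b_u<0}\pi_u$.

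*Proof.* Source $u$ draws $z$ from $R_u$ and sets a new root $z_0$ to $1$ with probability $|b_u|/\pi_u$. All sources use the network of Lemma 9 to compute $X$, which is $1$ if $z_0=1$ and the circuit accepts.

The last vertex $Y$ has the single parent $X$. If $X=0$, it is a fair coin. If $X=1$, it equals $\mathbf 1[b_u>0]$ in $P$ and $\mathbf 1[b_u<0]$ in $P'$. This gives the stated effects.

The two mixtures agree on all variables other than $Y$. Let $A$ be a set of at most $m$ such variables. Then
$$P(x_A,Y=1)-P'(x_A,Y=1)=\sum_zF(z)\,w(z)\,\Pr(x_A\mid z,\,z_0=1,\,X=1).$$
By Lemma 9 the last factor depends on at most $2m$ coordinates of $z$, so the sum vanishes. Hence the marginals agree. The same formula for full assignments gives the total variation distance.

Finally, give each vertex with several children a single outgoing edge into a binary tree of copies. The maximum degree becomes $3$. Any $m$ vertices of the new graph equal at most $m$ old ones, so the conclusions are unchanged. ∎

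## 4 Cancelling the marginals of three sources

**Lemma 11 (Exact cancellation).** For every $D\ge1$ there are product distributions $Q_1,Q_2,Q_3$ on $\mathrm{poly}(D)$ bits, a combination $F=b_1Q_1+b_2Q_2+b_3Q_3$ with $b_1,b_2>0>b_3$, and a nonzero function $W$ with values in $\mathbb Z_{\ge0}$, such that:

1. $WF$ is $D$-null, and $F$ has no zero on the support of $W$.
2. $W$ has a circuit of size $\mathrm{poly}(D)$, and all parameters are rationals of $\mathrm{poly}(D)$ bits.
3. The $Q_u$ are linearly independent on the support of $W$.
4. At least five coordinates have odds $\alpha,\beta,1$ under $Q_1,Q_2,Q_3$, where these three numbers are distinct.

The proof is in Appendix B. It arranges for $F$ to be nearly proportional to $K2^s-t$, where $s$ and $t$ are linear forms in the bits. It then places the support of $W$ alternately just above and just below the curve $t=K2^s$.

*Proof of Theorem 2.* Apply Lemma 11 with $D=2m$. Let $\pi=(\varepsilon/2,\varepsilon/2,1-\varepsilon)$ and rescale $F$ so that $|b_u|\le\pi_u$. Comparing $W(z)$ with a uniform integer of $\mathrm{poly}(D)$ bits gives an acceptance probability proportional to $W$. Lemma 10 yields items 1 and 2.

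For item 3 we use the theorem of Kruskal (1977). The Kruskal rank of a matrix is the largest $r$ such that every $r$ columns are independent. If a three-way array is a sum of $k$ rank-one terms whose three factor matrices have Kruskal ranks summing to at least $2k+2$, then this is its only decomposition into at most $k$ such terms.

The roots of the graph are independent within each source of any mixture. Split them into two pairs of the special coordinates of Lemma 11(4) and a third group containing all remaining roots. The Kruskal ranks are $3$, $3$ and at least $2$. So the joint distribution determines $\pi$ and each source's law on the roots, up to relabeling.

Every other vertex except $Y$ is almost surely a fixed function of the roots. Hence it also determines each $P_u(x)$, where $x$ omits $Y$. On the event $X=1$,
$$P(x,Y=1)=\sum_u\pi_uP_u(x)\,P_u(Y=1\mid X=1).$$
By Lemma 11(3), the three functions $P_u(x)$ are linearly independent on this event. So the numbers $P_u(Y=1\mid X=1)$ are determined. Their $\pi$-average is $P(Y=1\mid\mathrm{do}(X=1))$. The same argument applies to $P'$. ∎

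The two models differ in only three parameters, all in the tables of $Y$. Low-order marginals therefore cannot recover the effect even when the rest of the model is given.

## 5 Making the difference large

We add two sources that differ at one randomly placed site among very many. They are far apart, but a few vertices rarely include that site. The three sources of Lemma 11 are then strong enough to cancel the small trace that remains.

**Lemma 12.** Let $K\ge4(D+1)$ be an integer and let
$$\mathcal T=\{(1+2lK^2,\;1+2i):\ 1\le l\le D+1,\ 0\le i<(D+1)K\}.$$
There are rationals $\lambda(\sigma,\tau)$ with $|\lambda|\le2^{\mathrm{poly}(D)}/K^2$ such that every polynomial $p$ of degree at most $D$ satisfies
$$p(1,1)-p(1,-1)=\sum_{(\sigma,\tau)\in\mathcal T}\lambda(\sigma,\tau)\,p(\sigma,\tau).$$

The proof, with explicit coefficients, is in Appendix C.

*Proof of Theorem 3.* We may take $\varepsilon<\frac12$ rational. Fair coins can realize rational probabilities with common denominator $\Lambda$ up to a common factor in $[1-\varepsilon,1]$. To do so, draw a $B$-bit integer for large enough $B$, fail if it is at least $\Lambda\lfloor2^B/\Lambda\rfloor$, and otherwise reduce it modulo $\Lambda$.

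*The sources.* Apply Lemma 11 with $D=4m$, scaled so that $|b_1|+|b_2|+|b_3|=\varepsilon$. Let $z^*$ maximize $W$. Put $b_4=c$ and $b_5=-c$, where $c=(1-\varepsilon)/2$. Each source generates three groups of variables.

- The block $z$ has law $Q_u$ in sources $1$–$3$. It equals $z^*$ in sources $4$ and $5$.
- Independently, all sources sample a string $g$ of length $1+2(D+1)K^2$ that is uniform given its weight $\sigma=|g|$. Unless the sampler fails, $\sigma=1$ with probability $1-\varepsilon$, and otherwise $\sigma$ is uniform on $\{1+2lK^2:1\le l\le D+1\}$. On failure $g=0$. The sampler is the network of Lemma 9, with $2m$ in place of $m$.
- Each $g_i$ has a child $e_i$, which is $0$ if $g_i=0$. If $g_i=1$, then $e_i$ is a fair coin in sources $1$–$3$, is $1$ in source $4$, and is $0$ in source $5$.

Call these BNDs $R_1,\dots,R_5$. Put $\tau=2|e|-\sigma$. Let $P_0(\sigma,\tau)$ be the common law of these counts in sources $1$–$3$, and let $p_1=\Pr(\sigma=1)\ge(1-\varepsilon)^2$.

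On $\mathcal T$ we have $0<\tau\le\sigma/4$ and $\tau^2/\sigma\le2(D+1)^2$, and both counts are odd. Stirling's formula therefore gives $P_0\ge2^{-\mathrm{poly}(D)}/K$ on $\mathcal T$. Sources $4$ and $5$ have $\tau=\pm\sigma$, so they never reach $\mathcal T$.

*The acceptance probability.* Define
$$w(z,\sigma,\tau)=\begin{cases}\dfrac{W(z)}{W(z^*)}&\text{if }\sigma=1,\\[2ex]\dfrac{W(z)}{2W(z^*)}-\mathbf 1[z=z^*]\,\dfrac{c\,p_1\,\lambda(\sigma,\tau)}{F(z^*)\,P_0(\sigma,\tau)}&\text{if }(\sigma,\tau)\in\mathcal T,\\[2ex]0&\text{otherwise.}\end{cases}$$
Since $|F(z^*)|\ge2^{-\mathrm{poly}(D)}$, the subtracted term has absolute value at most $2^{\mathrm{poly}(D)}/K$. Choose $K=2^{\mathrm{poly}(D)}$ so that this is at most $\frac12$. Then $0\le w\le1$.

*Cancellation.* We claim that $w\sum_{u=1}^5b_uR_u$ is $2m$-null. The indicator of an assignment to $2m$ vertices factors as $q(z)\,q'$, where $q'$ does not involve $z$.

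By Lemma 9, the expectation of $q'$ given $(g,e)$ depends on at most $D$ coordinates. In every source, $(g,e)$ is uniform given $(\sigma,\tau)$. The probability of a pattern on $D$ sites is then a polynomial of degree at most $D$ in the counts. So the expectation of $q'$ given $(\sigma,\tau)$ is a polynomial $p(\sigma,\tau)$ of degree at most $D$, the same for all sources.

In sources $1$–$3$, the terms of $w$ proportional to $W$ contribute zero, because $WF$ is $D$-null. The subtracted term contributes $-c\,p_1\,q(z^*)\sum_{\mathcal T}\lambda p$. Sources $4$ and $5$ contribute $c\,p_1\,q(z^*)\,(p(1,1)-p(1,-1))$. By Lemma 12 the total is zero.

*Distance.* The two events $z=z^*$, $\sigma=1$, $\tau=\pm1$ give
$$\sum w\,\Big|\sum_ub_uR_u\Big|\ \ge\ p_1\Big|c+\tfrac12F(z^*)\Big|+p_1\Big|-c+\tfrac12F(z^*)\Big|\ \ge\ 2cp_1\ \ge\ (1-\varepsilon)^3.$$
The values of $w$ have a common denominator of $\mathrm{poly}(K)$ bits. So a circuit of size $\mathrm{poly}(K)$ realizes $w$ up to a factor of at least $1-\varepsilon$. The sampler for $g$ also has size $\mathrm{poly}(K)$. Lemma 10 with $\pi_u=|b_u|$ gives distance at least $(1-\varepsilon)^4$. Replacing $\varepsilon$ by $\varepsilon/4$ finishes the proof. ∎

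By continuity, the tables in Theorem 3 can be made positive while the distance stays near $1$ and the marginals stay arbitrarily close. So no quantitative version of Theorem 4 holds uniformly over positive tables.

## 6 Conclusion

We have determined the pairs $(k,d)$ for which marginals of bounded order determine a $k$-MixBND, and found the exact order for each of them. For all other pairs, a causal effect can be identifiable and yet invisible to every procedure that uses only such marginals. The non-degeneracy assumptions of local algorithms thus do more than exclude unidentifiable models. They also exclude identifiable models that require global statistics.

These results concern information, and do not imply that the mixtures are computationally hard to learn. We have not optimized the exponent in Theorem 1(b), and we do not know whether the order can be linear in $n$. We also do not know whether Theorem 4 extends to bounded in-degree with unbounded out-degree.

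## Appendix A. Evaluating a circuit privately

*Proof of Lemma 9.* We may assume that all gates are NAND gates, and that each output comes from its own gate, which feeds no other gate. Let $M=\max(N,2m)+1$. Each wire is represented by $M$ *shares* whose XOR is its value.

- For an input $z_i$, share $i$ is $z_i$ and the other shares are $0$.
- For a random input, the shares are independent fair coins.
- For a gate with input shares $(a_i)$ and $(b_i)$, and for each ordered pair $(i,j)$, create a fresh coin $r_{ij}$, the product $a_ib_j$, and $r'_{ij}=r_{ij}\oplus a_ib_j$. The output shares, each computed by a chain of XORs, are
$$c_i=\mathbf 1[i=1]\oplus\bigoplus_jr_{ij}\oplus\bigoplus_jr'_{ji}.$$
- Each output of the circuit is decoded by a chain that XORs its shares.

The XOR of the $c_i$ is $1\oplus(\bigoplus_ia_i)(\bigoplus_jb_j)$. This proves properties 1 and 2.

Label $r_{ij}$, $a_ib_j$ and $r'_{ij}$ by $\{i,j\}$. Label $z_i$, all shares of index $i$, and the chains computing them by $\{i\}$. Given $m$ vertices, let $I$ be the union of their labels, and let $J$ be the set of outputs whose decoding chains they meet. Then $|I|+|J|\le2m<M$.

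Condition on $z$ and on the *values* of the random inputs. This fixes $o$. The *view* consists of the shares in $I$ of the random inputs and, for every gate, the bits $r_{ij}$ with $i\in I$ and the bits $r'_{ji}$ with $i\in I$, $j\notin I$.

The bits of the view are independent and fair. For random inputs this holds because $|I|<M$. For the gates, taken in order, each listed bit is a fresh coin or is masked by one, and these coins are distinct. By induction over the gates, the view and the inputs $z_i$ with $i\in I$ determine every vertex whose label lies in $I$.

Now consider an output gate. Its coins $r_{ij}$ with distinct $i,j\notin I$ affect neither the view nor any other gate. Flipping such a coin flips $c_i$ and $c_j$. So the shares outside $I$ are uniform subject to the total XOR being the output, independently for different outputs.

Hence the law of the $m$ vertices depends only on the inputs indexed by $I$ and the outputs in $J$. Averaging over the random inputs, given $(z,o)$, proves property 3. ∎

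## Appendix B. Constructing an exact cancellation

*Proof of Lemma 11.* Call a rational number *short* if it has $\mathrm{poly}(D)$ bits.

**Step 1: points on alternating sides of a curve.** Let $S=(D+1)^2$. We find a short integer $K\ge2$ and short integers $a_0,\dots,a_S$ such that, with $t_s=K2^s-(-1)^s$,
$$(-1)^sa_s>0\qquad\text{and}\qquad\sum_{s=0}^Sa_s\,s^i\,t_s^{\,j}=0\quad(0\le i,j\le D).\tag{1}$$

Consider the $S\times(S+1)$ matrix with rows $(i,j)$, columns $s$, and entries $s^i(2^s-\theta(-1)^s)^j$. At $\theta=0$, a vector is in its kernel exactly when it lists the coefficients of a polynomial vanishing to order $D+1$ at each of $1,2,\dots,2^D$. So the kernel is spanned by the coefficients of $\prod_{j=0}^D(x-2^j)^{D+1}$, which strictly alternate in sign.

The signed maximal minors of the matrix form a kernel vector for every $\theta$. At $\theta=0$ they are therefore nonzero integers of alternating sign. Each is an integer polynomial in $\theta$ whose coefficients have absolute sum at most $2^{\mathrm{poly}(D)}$. So their signs persist at $\theta=1/K$ for a short integer $K$. Clearing denominators and fixing the overall sign gives (1).

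**Step 2: encoding the points in bits.** Let $Q$ be a short power of two larger than every $t_s$, and let $M=D+1$. Encode a pair $(s,t)$ with $0\le t<Q$ by a random string $y$ with three blocks:

- a uniform string of length $S$ and weight $s$;
- the binary digits of $r_1,\dots,r_M\in\{0,\dots,Q-1\}$, chosen uniformly subject to $\sum_ir_i\equiv t\pmod Q$;
- a uniform string of length $M$ and weight $\kappa=(\sum_ir_i-t)/Q$.

Both $s$ and $t=\sum_ir_i-Q\kappa$ are integer linear forms in $y$. We denote them by $s(y)$ and $t(y)$.

Fix a pattern on at most $D$ coordinates, with $p_1,p_2,p_3$ of them in the three blocks. The first block matches with a probability that is a polynomial of degree $p_1$ in $s$. Given the $r_i$, the third block matches with a probability that is a polynomial of degree $p_3$ in $\kappa$.

Substitute for $\kappa$, expand, and multiply by the indicator that the second block matches. Each term is a power of $t$ times a function of at most $p_2+p_3\le D$ of the $r_i$. Any $D$ of the $r_i$ are independent and uniform, whatever $t$ is. So the pattern's probability is a polynomial of degree at most $D$ in each of $s$ and $t$.

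By (1), the combination of the encodings of $(s,t_s)$ with coefficients $a_s$ is $D$-null. A positive multiple of it is the integer function
$$\psi(y)=a_s\;s!\,(S-s)!\;\kappa!\,(M-\kappa)!\;\mathbf 1[t(y)=t_s],$$
where $s=s(y)$ and $\kappa$ is the weight of the third block.

**Step 3: three products with the sign of $\psi$.** Write $t(y)=\sum_i\omega_iy_i$. Then $\sum_i|\omega_i|\le\Omega:=2MQ$. Put $\eta=1/(4\Omega^2)$ and
$$A(y)=\eta K2^{s(y)},\qquad B(y)=\prod_i(1-\eta\omega_i)^{y_i}.$$
Then $0<A\le1$ and $0<B\le2$, and
$$|B(y)-1+\eta\,t(y)|\le e^{\eta\Omega}-1-\eta\Omega\le\eta/4.$$
On the support of $\psi$ we have $K2^s-t=(-1)^s$. So there $A+B-1$ is within $\eta/4$ of $(-1)^s\eta$.

Append a block $v$ of $H=3D+2$ bits and write $h=|v|$. Let $\alpha=1+\eta/(100H)$ and $\beta=1+\eta/(50H)$, and define
$$F(y,h)=A(y)\,\alpha^h+B(y)\,\beta^h-1.$$
The three terms are multiples of product distributions $Q_1,Q_2,Q_3$ on $z=(y,v)$, with the required signs. The block $v$ gives property 4. The factors $\alpha^h$ and $\beta^h$ change the value by less than $\eta/4$. So for every $h$ and every $y$ in the support of $\psi$,
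$$\operatorname{sign}F(y,h)=\operatorname{sign}\psi(y)\qquad\text{and}\qquad\eta/2\le|F(y,h)|\le1.\tag{2}$$

**Step 4: dividing exactly.** The weight $\psi/F$ is positive on the support of $\psi$ and would give cancellation. However, its values need not have a short common denominator. We use the block $v$ to repair this.

For $0\le l\le D$, let $\rho_l$ be the function on $\{0,\dots,H\}$ such that, for all $0\le i\le D$,
$$\sum_h\rho_l(h)\,h^i\alpha^h=\sum_h\rho_l(h)\,h^i\beta^h=0,\qquad\sum_h\rho_l(h)\,h^i=-\mathbf 1[i=l].$$
This square system is invertible, because a nonzero polynomial of degree at most $3D+2$ cannot vanish to order $D+1$ at $\alpha$, $\beta$ and $1$. By Cramer's rule the values $\rho_l(h)$ are short. They do not depend on $y$, and for every $y$,
$$\sum_h\rho_l(h)\,F(y,h)\,h^i=\mathbf 1[i=l].\tag{3}$$

For a positive integer $\Lambda$ and for $y$ in the support of $\psi$, set
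$$W_0(y,h)=\left\lfloor\frac{\Lambda\psi(y)}{F(y,h)}\right\rfloor,\qquad E_l(y)=\sum_h\big(\Lambda\psi(y)-W_0(y,h)F(y,h)\big)h^l,$$
$$W_1(y,h)=W_0(y,h)+\sum_{l=0}^DE_l(y)\,\rho_l(h).$$
For other $y$ set $W_1=0$.

By (2), $W_0\ge\Lambda$, while $|E_l|\le(H+1)H^D$ whatever $\Lambda$ is. So a short $\Lambda$ makes $W_1(y,h)$ positive for every $h$ and every $y$ in the support of $\psi$. By (3), for all $y$ and all $i\le D$,
$$\sum_hW_1(y,h)\,F(y,h)\,h^i=\Lambda\,\psi(y)\sum_hh^i.\tag{4}$$

All values of $F$ have one short common denominator, namely the product of the denominators of its factors. The same is then true of $W_1$. Let $W(y,v)$ be $W_1(y,h)/\binom Hh$, multiplied by a short integer that clears all denominators. It is computed by arithmetic on short numbers, which gives property 2.

Consider a product $q(y)q'(v)$ depending on at most $D$ coordinates. The average of $q'$ over strings of weight $h$ is a polynomial $p(h)$ of degree at most $D$. By (4),
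$$\sum_{y,v}W F\,q\,q'\ \propto\ \Big(\sum_hp(h)\Big)\sum_y\psi(y)\,q(y)=0.$$
Together with (2), this gives property 1.

Finally, fix $y$ in the support of $\psi$ and vary $h$. The $Q_u$ are proportional to $\alpha^h$, $\beta^h$ and $1$, which are linearly independent. This gives property 3. ∎

## Appendix C. Interpolating a small difference

*Proof of Lemma 12.* A finite difference of order $D+1$ annihilates $p$, so
$$p(1,\tau)=\sum_{l=1}^{D+1}(-1)^{l-1}\binom{D+1}{l}\,p(1+2lK^2,\tau).$$
It therefore suffices to expand $p(\sigma,1)-p(\sigma,-1)$ for each $\sigma=1+2lK^2$.

Let $L_0,\dots,L_D$ be the Lagrange basis for the nodes $0,\dots,D$. For each $s\in\{0,\dots,K-1\}$,
$$p(\sigma,1)-p(\sigma,-1)=\sum_{i=0}^D\Big[L_i\big(-\tfrac sK\big)-L_i\big(-\tfrac{s+1}K\big)\Big]\,p\big(\sigma,\,1+2(s+iK)\big).$$
On $[-1,0]$ we have $|L_i'|\le D(D+1)^D$. So each bracket has absolute value at most $2^{\mathrm{poly}(D)}/K$. Different values of $s$ use disjoint nodes, so averaging over $s$ divides each coefficient by a further factor $K$. ∎

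## Appendix D. Positive tables

*Proof of Theorem 4.* A BND with positive tables is a product of positive functions of cliques in the moral graph, which has maximum degree at most $\gamma$. We prove the following by induction on $r$. On any graph of maximum degree at most $\gamma$, a nonzero combination $f=\sum_{u=1}^rc_ug_u$ of such products has a nonzero marginal of order $(r-1)(\gamma+1)^3$. The case $r=1$ is clear, and $r=2k$ gives the theorem.

Fix an assignment $b$ to the neighbors of a vertex $v$. Changing $x_v$ from $0$ to $1$ then multiplies $g_u$ by a number $\rho_u$. Call the pair $(v,b)$, and the vertex $v$, *active* if the $\rho_u$ are not all equal.

*Case 1: $f$ is not identically zero on the slice $b$ of some active pair.* Let $f^0,f^1$ be its restrictions to $x_v=0,1$ on that slice. Since two of the $\rho_u$ differ, $f^1-\rho_uf^0$ is nonzero for some $u$. It is a combination of at most $r-1$ products on the remaining vertices. Apply the induction hypothesis and add $v$ and its neighbors.

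*Case 2: $f$ vanishes on the slice of every active pair.* Suppose there are active pairs $(v_i,b_i)$, $i=1,\dots,r$, whose vertices are at pairwise distance at least $4$. Choose $x$ with $f(x)\ne0$. For $S\subseteq\{1,\dots,r\}$, let $x^S$ be obtained from $x$ by imposing $b_i$ for each $i\in S$.

No clique meets two of these neighborhoods. Hence $g_u(x^S)=g_u(x)\prod_{i\in S}\zeta_{iu}$ for some positive numbers $\zeta_{iu}$. Also $f(x^S)=0$ whenever $S\ne\emptyset$. Therefore
$$0=\sum_uc_ug_u(x)\prod_{i=1}^r(\zeta_{iu}-\zeta_{ii})=(-1)^rf(x)\prod_{i=1}^r\zeta_{ii}.$$
The first equality holds because the factor $i=u$ vanishes, and the second follows by expanding the product. This is a contradiction.

So all active vertices lie within distance $3$ of at most $r-1$ vertices. They form a set $A$ with $|A|\le(r-1)(\gamma+1)^3$. The ratios $g_u/g_1$ depend only on $x_A$, so $f=g_1\cdot\phi(x_A)$ for some nonzero $\phi$. Since $g_1$ is positive, the marginal of $f$ on $A$ is nonzero. ∎
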